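# The Optimal Compression Exponent for (Robust) Wasserstein Alignment with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Liu and Ye showed that a weighted point set of doubling dimension $\rho$ can be compressed to $(2/\epsilon)^\rho$ points that preserve its (fractional) Wasserstein distance to every other pattern, up to $O(\epsilon)$ times the squared diameter. We determine how far this size can be reduced. Fix integers $2\le\rho\le d$, and consider arbitrarily weighted patterns in $\mathbb R^d$ whose covering numbers grow with exponent at most $\rho$. Up to logarithmic factors, the optimal size is $\epsilon^{-\kappa}$, where
$$\kappa=1+\sum_{l=1}^{d-1}2^{-\lceil l/(\rho-1)\rceil}.$$
This exponent equals $(\rho+1)/2$ for $d=\rho$, and tends to $\rho$ from below as $d$ grows. Both bounds come from one quantity, the *peeling number*, which governs the optimal size on every support under worst-case weights. A randomized summary needs $\Omega(\epsilon^{-\kappa})$ bits even if it only has to yield a good rigid transformation. These lower bounds use unequal total weights and exponentially spread point weights. For a pattern with unit weights, still allowing unequal totals, we show that no exponent below $\rho$ works for all $d$.

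## 1 Introduction

Wasserstein alignment asks for the rigid transformation that brings a weighted point set $B$ closest to a weighted point set $A$ in transportation cost. The total weights may differ, as when a small pattern is searched for in a large one. In the robust version, only a fraction $\lambda$ of the weight has to be transported.

Ding, Liu and Ye [9], extending [10], speed up this computation by replacing each pattern with $k=(2/\epsilon)^\rho$ cluster centers, where $\rho$ is the doubling dimension. **Each pattern is compressed on its own, and the result is valid for every partner and every $\lambda$.** Its size is independent of the weights. Their running time depends on $\epsilon$ through $k$, which leads to the question:

*What is the smallest exponent of $1/\epsilon$ for which such a compression exists?*

The answer involves the ambient dimension $d$. Let $2\le \rho\le d$ be integers, and write $d-1=q(\rho-1)+s$ with $0\le s<\rho-1$. We prove that the optimal exponent is
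$$\kappa=\kappa(\rho,d)=1+\sum_{l=1}^{d-1}2^{-\lceil l/(\rho-1)\rceil}=\rho-\frac{2\rho-2-s}{2^{q+1}}.\tag{1}$$
Thus **every $\rho-1$ additional ambient dimensions halve the possible improvement over [9]**.

| $d$ | $\rho$ | $2\rho-1$ | $q(\rho-1)+1$ | $\to\infty$ |
|---|---|---|---|---|
| $\kappa$ | $(\rho+1)/2$ | $(3\rho+1)/4$ | $\rho-(\rho-1)/2^q$ | $\to\rho$ |

Our results are as follows.

- On every support, the optimal size under worst-case weights equals the peeling number, up to logarithmic factors in the size and in $\epsilon$ (Theorem 1).
- For $\rho$-dimensional patterns, $\tilde O(\epsilon^{-\kappa})$ points suffice and $\Omega(\epsilon^{-\kappa})$ can be necessary (Theorem 2). On a fixed compact $C^2$ manifold, $\tilde O(\epsilon^{-(\rho+1)/2})$ points suffice (Corollary 2).
- For each fixed $\lambda$, a summary of $A$ that lets one find a near-optimal transformation for a later query $B$ needs $\Omega(\epsilon^{-\kappa})$ bits (Theorem 3).
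- Among exponents valid for all $d$, the exponent $\rho$ is optimal, even if $A$ has unit weights (Theorem 4).

**Note:** Hidden constants may depend on $d$, on the covering constant in Definition 3, and, in Theorems 3 and 4, on $\lambda$. All our lower bounds use unequal total weights and concern compressions computed without knowing the partner. Those in Theorems 1–3 also use exponentially spread weights. Theorems 2 and 3 measure dimension by the growth of covering numbers, while Theorem 4 uses the exact definition in [9].

Section 2 relates compression to peeling. Section 3 determines the peeling number and gives the extensions, and Section 4 discusses the running time.

### 1.1 Preliminaries

A *pattern* is a finite subset of $\mathbb R^d$ with nonnegative weights. Its total weight is denoted by $W_A>0$. Logarithms are binary, and $0<\epsilon<1/10$.

**Definition 1 (Fractional Wasserstein distance).** Let $A$ and $B$ have weights $\alpha_i$ and $\beta_j$. Let $\lambda\in(0,1]$ and $m=\lambda\min\{W_A,W_B\}$. Then
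$$\mathcal W_2^2(A,B,\lambda)=\frac1m\min_f\sum_{i,j}f_{ij}\|a_i-b_j\|^2,$$
where $f\ge0$, $\sum_jf_{ij}\le\alpha_i$, $\sum_if_{ij}\le\beta_j$ and $\sum_{i,j}f_{ij}=m$.

This is the normalization used in the proof of [9, Theorem 2]. We write $\mathrm{OPT}$ for the minimum of $\mathcal W_2^2(A,\mathcal T(B),\lambda)$ over rigid transformations $\mathcal T$, and $\Delta$ for the larger of the two diameters.

**Definition 2 (Compression).** A pattern $S$ is an *$\epsilon$-compression* of $A$ if $W_S=W_A$ and, for all $B$ and $\lambda$,
$$|\mathcal W_2^2(S,B,\lambda)-\mathcal W_2^2(A,B,\lambda)|\le\epsilon\cdot\mathrm{diam}(A\cup B)^2 .$$

The method of [9] moves each point by at most $\epsilon\cdot\mathrm{diam}(A)$ to another point of $A$. It therefore gives a $2\epsilon$-compression.

**Definition 3 (Dimension).** A set has *doubling dimension* at most $\rho$ if each of its balls is covered by $2^\rho$ of its balls of half the radius. It is *$\rho$-dimensional*, with covering constant $C_*$, if for all $r\le R$ its intersection with any ball of radius $R$ is covered by $C_*(R/r)^\rho$ balls of radius $r$.

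**Remark 1.** The first property implies the second with $C_*=4^\rho$. The second is all that is needed for the $O(\epsilon^{-\rho})$ bound of [9].

**Definition 4 (Peeling number).** Points $p_1,\dots,p_N$ form a *$\delta$-peeling sequence* if there are *witnesses* $x_i\in\mathbb R^d$ with $\|x_i-p_i\|\le1$ and
$$\|p_j-x_i\|^2\ge\|p_i-x_i\|^2+\delta\qquad\text{for all }j>i.\tag2$$
The sequence is *two-sided* if (2) holds for all $j\ne i$. The maximum length of a $\delta$-peeling sequence in $P$ is denoted by $\mathtt{peel}(P,\delta)$.

We use four known results.

**Fact 1 (John [13]).** For every convex body $D\subset\mathbb R^k$ there are a point $c$ and a centered ellipsoid $E$ with $c+E\subseteq D\subseteq c+kE$.

**Fact 2 (Bourgain–Milman [4]).** A symmetric convex body $L\subset\mathbb R^n$ and its polar satisfy $\mathrm{vol}(L)\mathrm{vol}(L^\circ)\ge c^n/n!$ for an absolute constant $c>0$.

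**Fact 3 (Reis–Rothvoss [18, Theorem 6]).** For every $a>0$ there is $C>0$ with the following property. Let $\mathcal K\subseteq\mathbb R^n$ be symmetric and convex, with standard Gaussian measure at least $e^{-an}$. Let $V$ be a subspace of dimension at least $3n/4$. Then some $y\in C\mathcal K\cap V\cap[-1,1]^n$ has at least $n/2$ coordinates in $\{-1,1\}$, and such a vector can be found in randomized polynomial time.

**Fact 4 (Indexing [15]).** Suppose that a message is computed from $z\in\{0,1\}^N$, possibly with shared randomness. If any requested bit $z_i$ can be recovered from it with probability at least $2/3$, then the message needs $\Omega(N)$ bits.

### 1.2 Related Works

**Wasserstein distance.** Beugnot *et al.* [3] compress probability measures by $k$-means++. For probability measures in fixed position, $k$ random samples give error $O(k^{-2/d})$ when $d>4$ [8]. Hundrieser, Staudt and Munk [12] replace $d$ by the dimension of a smooth manifold supporting one of the measures. Maggioni [16] needs $O(\epsilon^{-\rho/2})$ cells under a quadratic growth condition on the reduced costs. These results concern equal total weights. Theorem 2 shows that the exponent $\rho/2$ is unattainable in the setting of [9], even for flat patterns.

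**Geometric alignment.** Chang *et al.* [7] prove streaming lower bounds for approximate congruence under the bottleneck distance. We know of no published bound below $\epsilon^{-\rho}$ in the full setting of [9], and no published lower bound for it.

**Sources of the techniques.** Brakensiek and Guruswami [5] characterize weighted code sparsification by chain length. The peeling number is a geometric analogue with a margin, and placing exponentially growing weights on a chain is an idea from that setting. Sparsification by repeated partial coloring follows Reis and Rothvoss [17]. Passing from covering numbers to the volume of the polar is in the spirit of König and Milman [14]. Lemma 3 builds on the parallel-body arguments of Dudley [11] and Bronshtein and Ivanov [6], and on the pairing of primal and dual caps used by Arya *et al.* [1].

### 1.3 Overview of The Proofs

A query of small weight near the witness $x_i$ is served by $p_i$. A much heavier query hardly notices $p_i$ and is served by the heavier points behind it. With suitable weights, the points of a peeling sequence can therefore be detected one by one, which gives the lower bounds.

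For the upper bound, we approximate dual solutions of the transportation problem by greedily chosen paraboloids. Over all scales of weight together, the chosen points split into logarithmically many peeling sequences. This bounds the covering number of the dual solutions, and lets us delete a quarter of the points at a time.

To bound the peeling number, we measure the volume that a neighborhood of the convex hull loses with each point. Comparing $q+1$ different radii of the neighborhood gives (1).

## 2 The Algorithm and Analysis

Let $A=\{a_1,\dots,a_n\}$ have diameter at most $1$ and positive weights $\alpha_i$. Fix $\eta\in(0,1/2)$, and put $N=\mathtt{peel}(A,\eta/2)$.

Consider families $(g_i,o_i,u_i)_{i\le n}$ with $g_i,o_i\in\mathbb R$ and $u_i\in\mathbb R^d$. Associate with them the paraboloids
$$\phi_i(a)=g_i+2\langle u_i,a-a_i\rangle-o_i\|a-a_i\|^2 .$$
Let $\mathcal C$ be the polyhedral cone of families satisfying
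$$0\le g_i\le o_i,\qquad \|u_i\|_\infty\le o_i/d,\qquad \phi_i(a_j)\le g_j\quad\text{for all }i,j .$$
Define the polytope
$$\mathcal L=\Big\{(\alpha_ig_i)_{i\le n}:\ (g,o,u)\in\mathcal C,\ \sum_i\alpha_io_i\le1\Big\}.$$

**Lemma 1.** *The set $\mathcal L$ is covered by $\exp(O(N\log^2(n/\eta)))$ balls of radius $3\eta$ in the $\ell_1$ norm.*

*Proof.* Fix a family defining a point of $\mathcal L$. Put $\tau_i=\eta o_i+\eta/(n\alpha_i)$. If $o_i>0$, call $\lfloor\log o_i\rfloor$ the *level* of $i$. Scan each level separately, in nonincreasing order of $g_i$. Select $i$ if $g_i>\tau_i$ and $g_i>\phi_k(a_i)+\tau_i$ for every previously selected $k$ of that level.

We first count the selected points. Let $J=\lceil\log(4/\eta)\rceil$, and take those whose levels lie in one residue class modulo $J$. List them by decreasing level, and within a level in order of selection. Put $x_i=a_i+u_i/o_i$. Then $\|x_i-a_i\|\le1$ and
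$$o_i\big(\|a_j-x_i\|^2-\|a_i-x_i\|^2\big)=(g_i-g_j)+(g_j-\phi_i(a_j)).\tag3$$
Let $i$ precede $j$.

- If their levels agree, the first term on the right is nonnegative. The second exceeds $\eta o_j\ge\eta o_i/2$.
- Otherwise $g_j\le o_j\le2^{1-J}o_i\le\eta o_i/2$, while $g_i>\eta o_i$. So the first term exceeds $\eta o_i/2$, and the second is nonnegative.

The list is thus an $\eta/2$-peeling sequence. At most $JN$ points are selected in total.

For a selected $k$ of level $t$, round the $d+2$ coefficients of $\phi_k$ to a grid of spacing $\Theta(\eta2^t)$ and lower the constant term. This gives $\tilde\phi_k$ with $\phi_k-\eta2^t\le\tilde\phi_k\le\phi_k$ on $A$. Let $\tilde g_i$ be the maximum of $0$ and all $\tilde\phi_k(a_i)$. By the selection rule, $0\le g_i-\tilde g_i\le\tau_i+\eta o_i$ for every $i$. Hence $\sum_i\alpha_i|g_i-\tilde g_i|\le3\eta$.

A selected $k$ has $\eta/(n\alpha_k)<o_k\le1/\alpha_k$. Given $k$, there are therefore $O(\log(n/\eta))$ possible levels, and $O(1/\eta)^{d+2}$ choices of coefficients for each. Since $\tilde g$ is determined by at most $JN$ rounded paraboloids, the bound follows. ∎

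**Lemma 2.** *There is a constant $C_1$ such that, if $n\ge C_1N\log^2(n/\eta)$, then $A$ has a reweighting $A'$ with the same total weight, with at least $n/4$ zero weights, and with*
$$|\mathcal W_2^2(A',B,\lambda)-\mathcal W_2^2(A,B,\lambda)|=O(\eta\log n)\,R^2$$
*for all $B$ and $\lambda$, where $R=\max\{1,\mathrm{diam}(A\cup B)\}$.*

*Proof.* **Protected points.** Start with $Z=\emptyset$ and scan $A$ in nonincreasing order of weight. Add $a_i$ to $Z$ if some $u$ with $\|u\|_\infty\le1/d$ satisfies
$$\|z-a_i\|^2-2\langle u,z-a_i\rangle\ge\eta\qquad\text{for all current }z\in Z.\tag4$$
In reverse order, $Z$ is an $\eta$-peeling sequence with witnesses $a_i+u$. So $|Z|\le N$. Moreover, for every $i$ and every $u$ with $\|u\|_\infty\le 1/d$, some $z\in Z$ of weight at least $\alpha_i$ violates the inequality in (4). If $a_i\in Z$, take $z=a_i$.

**New weights.** For large $C_1$, Lemma 1 covers $\mathcal L$ by $e^n$ balls. Let $B_1$ be the unit $\ell_1$ ball. The symmetric convex body $\tilde{\mathcal L}=\mathcal L-\mathcal L+\eta B_1$ contains $\mathcal L$ and is covered by $e^{2n}$ translates of $7\eta B_1$. Its volume is therefore at most $(14e^2\eta)^n/n!$.

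By Fact 2, the body $\mathcal K=\eta\tilde{\mathcal L}^\circ$ has volume at least $e^{-O(n)}$. It lies in $[-1,1]^n$, so its Gaussian measure is also at least $e^{-O(n)}$.

Apply Fact 3 to the subspace given by $\sum_i\alpha_iy_i=0$ and $y_i=0$ for $a_i\in Z$. Its codimension is at most $N+1\le n/4$. After possibly negating $y$, at least $n/4$ coordinates equal $-1$. Set $\alpha'_i=(1+y_i)\alpha_i$. By homogeneity, there is $\gamma=O(\eta)$ such that
$$\Big|\sum_i(\alpha'_i-\alpha_i)g_i\Big|\le\gamma\sum_i\alpha_io_i\qquad\text{for all }(g,o,u)\in\mathcal C.\tag5$$

**Duality.** The flow value $m$ is the same for $A$ and $A'$. Fix the amounts $\nu_b$ received by the points of $B$, with $\sum_b\nu_b=m$. Let $F(\alpha)$ be the minimum total cost of delivering them under capacities $\alpha$, divided by $dR^2$. It suffices to prove $|F(\alpha)-F(\alpha')|=O(\eta\log n)m$, since we can then minimize over $\nu$. Linear programming duality gives
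$$F(\alpha)=\max_\psi\Big(\sum_b\nu_b\psi_b-\sum_i\alpha_i\,h(a_i)_+\Big),\qquad h(a)=\max_b\Big(\psi_b-\frac{\|a-b\|^2}{dR^2}\Big).\tag6$$

We may assume that an optimal $\psi$ has $\max\psi\le1$. Otherwise $h\ge\theta:=\max\psi-1>0$ on $A$, and lowering all $\psi_b$ by $\theta$ changes the objective by $\theta(W_A-m)\ge0$. By complementary slackness, the points with $h>0$ are saturated, so their total weight is at most $m$. The same statements hold for $\alpha'$.

Let $b$ attain the maximum in $h(a_i)$, and put $\bar u_i=(b-a_i)/(dR^2)$. Then $\|\bar u_i\|_\infty\le1/d$ and
$$h(a)\ge h(a_i)+2\langle\bar u_i,a-a_i\rangle-\|a-a_i\|^2.\tag7$$
For $\theta\ge0$, put $g_i^\theta=(h(a_i)-\theta)_+$. Let $o_i$ be the indicator of $h(a_i)>\theta$, and let $u_i=o_i\bar u_i$. By (7), this family belongs to $\mathcal C$. Hence (5) gives
$$\Big|\sum_i(\alpha_i'-\alpha_i)g_i^\theta\Big|\le\gamma M(\theta),\qquad\text{where } M(\theta)=\sum_{h(a_i)>\theta}\alpha_i.\tag8$$

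**Comparing the costs.** If $\psi$ is optimal for $\alpha$, then $M(0)\le m$. Thus $F(\alpha')\ge F(\alpha)-\gamma m$.

Now let $\psi$ be optimal for $\alpha'$. Suppose $h(a_i)>\eta$. By (7) and the property of $Z$, some protected point of weight at least $\alpha_i$ has $h>0$. Its weight was not changed, so $\alpha_i\le m$. Consequently $M(\eta)\le nm$.

For $\theta\ge0$, two applications of (8) give
$$4\gamma M(\theta+4\gamma)\le\sum_i\alpha_i(g_i^\theta-g_i^{\theta+4\gamma})\le\sum_i\alpha'_i(g_i^\theta-g_i^{\theta+4\gamma})+2\gamma M(\theta)\le4\gamma m+2\gamma M(\theta).$$
That is, $M(\theta+4\gamma)\le m+M(\theta)/2$. So $M(\theta^*)\le3m$ for $\theta^*=\eta+4\gamma\lceil\log n\rceil$. Substitute $\psi-\theta^*$ into (6), and use (8) and $g^{\theta^*}\le g^0$. This yields $F(\alpha)\ge F(\alpha')-(\theta^*+3\gamma)m$. ∎

**Theorem 1.** *Let $P\subset\mathbb R^d$ be a finite set of diameter $1$.*

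1. *For all positive weights, $P$ has an $\epsilon$-compression consisting of*
$$O\Big(\mathtt{peel}\big(P,\ c\epsilon/\log^2(1/\epsilon)\big)\cdot\log^2(1/\epsilon)\Big)$$
*of its own points, where $c>0$ depends only on $d$.*
2. *For some positive weights, every $\epsilon$-compression of $P$ has at least $\mathtt{peel}(P,9\epsilon)/3$ points, even if arbitrary locations and real weights are allowed.*

*Proof.* **(1)** First merge the points into an $\epsilon/4$-net, as in [9]. This is an $\epsilon/2$-compression with $n_0=O(\epsilon^{-d})$ points. Put $\eta=2c\epsilon/\log^2(1/\epsilon)$. Apply Lemma 2 and discard the zero weights, as long as at least $C_1\mathtt{peel}(P,\eta/2)\log^2(n_0/\eta)$ points remain. There are $O(\log n_0)$ rounds. Their errors sum to $O(\eta\log^2n_0)$, which is at most $\epsilon/2$ for small $c$.

**(2)** Let $p_1,\dots,p_N$ be a longest $9\epsilon$-peeling sequence. Give $p_i$ the weight $\Lambda^i$, and give all other points total weight at most $1$. Here $\Lambda$ is large in terms of $N$ and $\epsilon$. Let $S$ be an $\epsilon$-compression with at most $N$ points. We claim that, for every $i<N$, some weight of $S$ lies in $[\Lambda^{i-1},\Lambda^{i+1})$.

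Suppose not. Since $W_S\ge\Lambda^{i+1}$, some point of $S$ has weight at least $\Lambda^{i+1}$. Let $t$ be the distance from $x_i$ to the nearest such point, and let $\ell=\|x_i-p_i\|$. Use $B=\{x_i\}$ and $\lambda=1$, so that the permitted error is at most $4\epsilon$.

- If $B$ has weight $\Lambda^i$, its cost is at most $\ell^2$ for $P$ and at least $(1-N/\Lambda)t^2$ for $S$.
- If $B$ has weight $\Lambda^{i+1}$, its cost is at least $(1-2/\Lambda)(\ell^2+9\epsilon)$ for $P$ and at most $t^2$ for $S$.

Therefore
$$(1-2/\Lambda)(\ell^2+9\epsilon)-4\epsilon\le t^2\le\frac{\ell^2+4\epsilon}{1-N/\Lambda},$$
which fails for large $\Lambda$. This proves the claim. Each weight lies in at most two of the intervals, so $|S|\ge\max\{1,(N-1)/2\}\ge N/3$. ∎

These compressions give an alignment guarantee of the same form as [9, Theorems 1 and 2].

**Corollary 1.** *Let $S_A\subseteq A$ and $S_B\subseteq B$ be $\epsilon$-compressions. If $\tilde{\mathcal T}$ is a $c$-approximate alignment of $(S_A,S_B)$ with fraction $\lambda$, where $c\geq 1$, then*
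$$\mathcal W_2^2(A,\tilde{\mathcal T}(B),\lambda)\le c(1+4\epsilon)^2\,\mathrm{OPT}+16\epsilon(c+1+4c\epsilon)\Delta^2 .$$

*Proof.* Fix $\mathcal T$, and let $t$ be the minimum distance between $A$ and $\mathcal T(B)$. The original and compressed costs are both at least $t^2$. They differ by at most $2\epsilon(t+2\Delta)^2\le4\epsilon t^2+16\epsilon\Delta^2$. So each is at most $1+4\epsilon$ times the other, plus $16\epsilon\Delta^2$. Apply this at $\tilde{\mathcal T}$ and at an optimal transformation. ∎

## 3 The Optimal Exponent

Fix integers $2\le\rho\le d$. We begin with peeling by half-spaces instead of balls.

**Lemma 3.** *Let $0<\delta<1$. Suppose that $p_1,\dots,p_N\in\mathbb R^d$ can be covered by $O(r^{-\rho})$ balls of radius $r$, for each $r\le1$. Suppose also that there are unit vectors $v_i$ with $\langle v_i,p_i-p_j\rangle\ge\delta$ for all $j>i$. Then $N=O(\delta^{-\kappa})$.*

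*Proof.* **Disjoint regions.** Let $K_i=\mathrm{conv}\{p_i,\dots,p_N\}$. Fix $i<N$, write $v=v_i$, and define
$$\mu(u)=\min_{j>i}\langle u,p_i-p_j\rangle,\qquad D=\{u:\|u\|\le1,\ \mu(u)\ge\delta/2\},$$
$$X=\{x:|\langle u,x\rangle|\le\delta/12\text{ for all }u\in D\}.$$
The function $\mu$ is concave and positively homogeneous, and $\mu(v)\ge\delta$. So $D$ is a convex body containing $v$.

We claim that $\mathrm{dist}(p_i+x,K_i)\le\delta/3$ for all $x\in X$. This distance is the maximum over $\|u\|\le1$ of $\langle u,x\rangle-\gamma$, where $\gamma=\max\{0,-\mu(u)\}$. Given $u$, put $\theta=\delta/(2\delta+2\gamma)$. Then
$$\mu((1-\theta)v+\theta u)\ge(1-\theta)\delta-\theta\gamma=\delta/2 .$$
Both $(1-\theta)v+\theta u$ and $v$ lie in $D$, so $\theta\langle u,x\rangle\le\delta/6$. Thus $\langle u,x\rangle\le(\delta+\gamma)/3$, which proves the claim.

For $\delta\le r\le1$, let
$$\Omega_i(r)=\{p_i+x+ru:\ x\in X,\ \|x\|\le r,\ u\in D,\ \|u\|=1\}.$$
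Its points are within $r+\delta/3$ of $K_i$. Taking the inner product with $u$ shows that their distance from $K_{i+1}$ is at least $r+\delta/2-\delta/12>r+\delta/3$. The hulls are nested, so the sets $\Omega_i(r)$ are pairwise disjoint. Also, $\Omega_i(r)$ lies within $2r$ of $p_i$. Hence
$$\sum_{i<N}\mathrm{vol}\,\Omega_i(r)=O(r^{d-\rho}).\tag9$$

**Their volumes.** Let $\pi$ be the orthogonal projection onto $v^\perp$. Moving $u\in D$ in the direction $v$ increases $\mu$. Therefore the unit vectors in $D$ project onto all of $\pi(D)$.

Apply Fact 1 to $\pi(D)$. Let $t_1,\dots,t_{d-1}\in(0,1]$ be the semiaxes of $E$, and use its axes as coordinates in $v^\perp$. These numbers depend on $i$ but not on $r$. Since $0\in\pi(D)$, we have $\pi(D)\subseteq2dE$. Thus every vector $\tau v+y$ with $y\in v^\perp$ and
$$|\tau|\le\delta/24,\qquad|y_l|\le\min\{r,\delta/t_l\}/(48d^2)$$
lies in $X$ and has norm at most $r$.

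It follows that $\pi(\Omega_i(r))$ contains a box with sides $\Omega(rt_l+\min\{r,\delta/t_l\})$. Over each point of this box, $\Omega_i(r)$ contains a segment of length $\delta/12$. So (9) implies
$$\sum_{i<N}V_i(r)=O(\delta^{-1}r^{1-\rho}),\qquad V_i(r)=\prod_{l=1}^{d-1}\max\Big\{t_l,\ \min\Big\{1,\frac{\delta}{rt_l}\Big\}\Big\}.\tag{10}$$

**Combining the radii.** For $j=0,\dots,q$, take $r_j=\delta^{1-2^{-j}}$. Put $w_0=2$ and $w_j=2^j$ for $j\ge1$. A semiaxis $\delta^x$, where $x\ge0$, contributes to $V_i(r_j)$ the factor $\delta^{T_j(x)}$, with
$$T_j(x)=\min\{x,(2^{-j}-x)_+\}.$$
We have $\sum_jw_jT_j(x)\le1$. Indeed, if $x\ge1/2$ or $q=0$, the sum is $2T_0(x)\le1$. Otherwise let $J\geq 1$ be the largest index at most $q$ with $2^{-J}>x$. The terms before $J$ total at most $2^Jx$, the $J$-th is at most $1-2^Jx$, and the later terms vanish. Consequently, for every $i<N$,
$$\prod_jV_i(r_j)^{w_j}\ge\delta^{d-1}.$$

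By (10) and averaging, some $i$ satisfies $V_i(r_j)=O(r_j^{1-\rho}/(N\delta))$ for all $j$ simultaneously. Since $\sum_jw_j=2^{q+1}$ and $\sum_jw_j2^{-j}=q+2$, we obtain
$$\delta^{d-1}\le O\Big(\frac1{N\delta}\Big)^{2^{q+1}}\delta^{-(\rho-1)(2^{q+1}-q-2)} .$$
By (1), this rearranges to $N=O(\delta^{-\kappa})$. ∎

**Lemma 4.** *If $P\subset\mathbb R^d$ is $\rho$-dimensional with diameter at most $1$, then $\mathtt{peel}(P,\delta)=O(\delta^{-\kappa})$ for $0<\delta<1$.*

*Proof.* Take a $\delta$-peeling sequence, and put $\ell_i=\|p_i-x_i\|$. If $\ell_i\le\sqrt\delta$, every later point is at distance at least $\sqrt{\ell_i^2+\delta}-\ell_i\ge\sqrt\delta/3$ from $p_i$. So there are $O(\delta^{-\rho/2})$ such indices.

Group the remaining indices by the power of two $\ell$ with $\ell\le\ell_i<2\ell$. Subdivide them according to the cell containing $x_i$ in a grid with cells of diameter $\ell/2$. For each $\ell$ there are $O(\ell^{-\rho})$ nonempty groups.

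Fix a group. Move a point of its cell to the origin and scale by $1/\ell$. Then $\|x_i\|\le1/2$ and $1/2\le\|p_i\|\le5/2$, and the margin becomes $\delta'=\delta/\ell^2\le4$. Put $c_i=\|p_i-x_i\|^2-\|x_i\|^2\in(0,4]$. Under the inversion $p^*=p/\|p\|^2$,
$$\frac{\|p-x_i\|^2-\|p_i-x_i\|^2}{\|p\|^2}=1-2\langle x_i,p^*\rangle-c_i\|p^*\|^2=:G_i(p^*).$$
The function $G_i$ is concave and vanishes at $p_i^*$. It is at least $\delta'/7$ at each later $p_j^*$ of the group. Its gradient at $p_i^*$ has norm at most $17$. By concavity, the unit vector $v_i$ opposite to this gradient satisfies $\langle v_i,p_i^*-p_j^*\rangle\ge\delta'/119$.

Inversion is $4$-Lipschitz on these points, so the covering hypothesis of Lemma 3 holds. The group therefore has $O((\ell^2/\delta)^\kappa)$ points. Since $2\kappa\ge\rho+1$, the total is
$$O(\delta^{-\rho/2})+O\Big(\delta^{-\kappa}\sum_{\ell\le1}\ell^{2\kappa-\rho}\Big)=O(\delta^{-\kappa}).\qquad∎$$

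**Lemma 5.** *For all small $\delta$, there is a $\rho$-dimensional set $P\subset\mathbb R^d$ of diameter $1$ with $\mathtt{peel}(P,\delta)=\Omega(\delta^{-\kappa})$. Its covering constant depends only on $d$.*

*Proof.* It suffices to obtain margin $\Omega(\delta)$ when $\delta=2^{-L}$ and $2^{q+1}$ divides $L$. For $l<d$, put $n_l=2^{L/2^i}$, where $i=\lceil l/(\rho-1)\rceil$. For integers $0\le k_l<n_l$ and $0\le j<1/\delta$, define
$$p(k,j)=\delta\cdot\big(n_1k_1,\ \dots,\ n_{d-1}k_{d-1},\ \|k\|^2+j\big).$$
These are $\delta^{-1}\prod_ln_l=\delta^{-\kappa}$ points, and their diameter is $\Theta(1)$.

Coordinate $l<d$ has nonzero binary digits only at the fractional positions in $(L-2L/2^i,\ L-L/2^i]$. These intervals are disjoint for different $i$. Including the last coordinate, at most $\rho$ digits can vary at any position. Thus every dyadic cube has at most $2^\rho$ occupied children, and the set is $\rho$-dimensional.

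The linear function $f_k(p)=p_d-2\sum_{l<d}(k_l/n_l)p_l$ has gradient of norm at most $2d$. It satisfies
$$f_k(p(k',j'))-f_k(p(k,j))=\delta\big(\|k-k'\|^2+j'-j\big).\tag{11}$$
Order the points by nondecreasing $j$. Then (11) is at least $\delta$ for every later point. Rescale the set to diameter $1$, and give the point $p$ with index $(k,j)$ the witness $x=p-\nabla f_k/(2d)$. For every later point $p'$,
$$\|p'-x\|^2-\|p-x\|^2\ge\big(f_k(p')-f_k(p)\big)/d=\Omega(\delta).\qquad∎$$

Definitions 2 and 3 are invariant under scaling. Theorem 1 and Lemmas 4 and 5 now give the main result.

**Theorem 2.** *Fix integers $2\le\rho\le d$. Every $\rho$-dimensional pattern in $\mathbb R^d$ has an $\epsilon$-compression consisting of $O(\epsilon^{-\kappa}\log^{2\kappa+2}(1/\epsilon))$ of its own points. Conversely, there are weighted $\rho$-dimensional patterns, with covering constant depending only on $d$, for which every $\epsilon$-compression has $\Omega(\epsilon^{-\kappa})$ points.*

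### 3.1 Extension I: Smooth Manifolds

Manifold data are the motivating example in [9]. For smooth manifolds, the ambient dimension disappears from the exponent.

**Corollary 2.** *Fix a compact $C^2$ submanifold $\mathcal M\subset\mathbb R^d$ of dimension $\rho\ge2$. Every pattern on $\mathcal M$ has an $\epsilon$-compression of size $\tilde O(\epsilon^{-(\rho+1)/2})$, with constants depending on $\mathcal M$.*

*Proof.* Cover $\mathcal M$ by finitely many bi-Lipschitz charts $\varphi$ with convex domains and bounded second derivatives. Let the pattern have diameter $\Delta_A$. A $\delta$-peeling sequence of the normalized pattern has, in the original scale, margin $\delta\Delta_A^2$ and witness distances at most $\Delta_A$.

Consider its points $p_i=\varphi(s_i)$ in one chart. The function $G_i(s)=\|\varphi(s)-x_i\|^2$ has Hessian of norm at most a constant $2C$, and $\|\nabla G_i(s_i)\|=O(\Delta_A)$. Put $y_i=s_i-\nabla G_i(s_i)/(2C)$. For $j>i$, Taylor's theorem gives
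$$\delta\Delta_A^2\le G_i(s_j)-G_i(s_i)\le C\big(\|s_j-y_i\|^2-\|s_i-y_i\|^2\big).$$
After division by a large constant times $\Delta_A$, the $s_i$ form an $\Omega(\delta)$-peeling sequence of diameter at most $1$ in $\mathbb R^\rho$. Apply Lemma 4 with $d=\rho$, and then Theorem 1. ∎

### 3.2 Extension II: When Only the Transformation Is Required

One might hope to save space by preserving only a good transformation. An *$\epsilon$-summary* is a bit string computed from $A$ alone, possibly with shared randomness. Given the string and all of $B$, a decoder must output, with probability at least $2/3$, a rigid transformation $\mathcal T$ with
$$\mathcal W_2^2(A,\mathcal T(B),\lambda)\le(1+\epsilon)\mathrm{OPT}+\epsilon\Delta^2 .$$
Here $\lambda$ is known in advance, and running time is unrestricted.

**Lemma 6.** *Fix $d\ge2$ and $\lambda\in(0,1]$. There is $c>0$ such that every $\delta$-peeling sequence $p_1,\dots,p_N$ of diameter at most $1$, with $\delta\le1$, yields instances on which a $c\delta$-summary needs $\Omega(N)$ bits. In these instances, $A$ consists of two translated subsets of the sequence and $O(1)$ other points, and $B$ has $O(1)$ points. If the sequence is two-sided, $A$ can have unit weights.*

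*Proof.* **Anchors.** Assume $p_1=0$, so that $\|p_i\|\le1$ and $\|x_i\|\le2$. Let $v_0,\dots,v_d$ be unit vectors forming a regular simplex centered at the origin. Put $e_j=10^jC v_j$ and $F=\{e_0,\dots,e_d\}$.

The pairwise distances in $F\cup\{0\}$ are distinct: those from $e_j$ to $0,e_0,\dots,e_{j-1}$ increase in this order and lie in $[\|e_j\|,1.1\|e_j\|]$. Choose $C\ge100$ so large that any two distances differ by more than $4$, and $\mathrm{conv}(F)$ contains the ball of radius $3$ about the origin. The barycentric coordinates of every $x_i$ with respect to $F$ are then at least a constant $\beta>0$. Set
$$t=100e_d,\qquad H=101\|e_d\|,\qquad w=\beta/4,\qquad\Lambda=16(14H)^2/(w\delta).$$

**The instances.** For $z\in\{0,1\}^N$, the pattern $A$ contains $p_j+z_jt$ with weight $\Lambda^j$ for each $j$. It also contains each point of $F\cup(F+t)$ with weight $\Lambda^N/\lambda$.

To query $z_i$, write $x=x_i=\sum_j\beta_je_j$ in barycentric coordinates, and put $m=\Lambda^i$. The *core* of $B$ consists of $x$ with weight $wm$ and each $e_j$ with weight $(1-w)\beta_jm$. If $\lambda<1$, add outliers at $100^lHv_0$ for $l=1,\dots,\lceil2/\lambda\rceil$, sharing the weight $m/\lambda-m$ equally. Each has weight at most $m/2$. The flow value is $m$.

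Let $\ell=\|x-p_i\|$. Translating $B$ by $z_it+w(p_i-x)$ shows that $\mathrm{OPT}\le w(1-w)\ell^2$. Since $\Delta=O(1)$, for small $c$ a successful decoder returns a transformation $\mathcal T$ of cost at most
$$w(1-w)\ell^2+w\delta/4<1.\tag{12}$$
We show that this transformation determines $z_i$.

**Outliers and light points.** Regard the core and each outlier as separate groups. They are at least $99H$ apart, while $A$ and the core have diameter at most $2H$. So at most one transformed group comes within $10H$ of $A$. The core must do so, since otherwise at least half of the flow travels more than $10H$.

Every transformed core point is then within $14H$ of every point of $A$, and every outlier is farther from $A$. Hence an optimal flow uses exactly the core.

Let $A'$ be $A$ without the points $p_j+z_jt$ for $j<i$. Those points carry at most a fraction $2/\Lambda$ of the flow. Redirecting this fraction and using (12) gives
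$$w\,\mathrm{dist}(\mathcal Tx,A')^2+(1-w)\sum_j\beta_j\,\mathrm{dist}(\mathcal Te_j,A')^2\le w(1-w)\ell^2+\tfrac38w\delta.\tag{13}$$

**Reading the bit.** The right side of (13) is at most $2w$. Thus each $\mathcal Te_j$ is within $1$ of $A'$, and within $2$ of a point $s_j\in(F\cup\{0\})+\{0,t\}$. The distances $\|s_j-s_k\|$ and $\|e_j-e_k\|$ differ by at most $4$. By the choice of $F$ and $t$, the pair $\{s_j,s_k\}$ is $\{e_j,e_k\}$ or its translate by $t$. There are at least three anchors, so $s_j=e_j+\sigma t$ for all $j$, with a common $\sigma\in\{0,1\}$. The decoder can read $\sigma$ from $\mathcal Te_0$.

The point $s_j$ is the nearest point of $A'$ to $\mathcal Te_j$. Since $\mathcal T$ is affine, Jensen's inequality gives
$$\sum_j\beta_j\|\mathcal Te_j-s_j\|^2\ge\|\mathcal Tx-x-\sigma t\|^2.$$
The left side of (13) is therefore at least $w(1-w)\,\mathrm{dist}(x+\sigma t,A')^2$.

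If $\sigma\ne z_i$, all points of $A'$ within distance $2$ of $x+\sigma t$ have the form $p_j+\sigma t$ with $j>i$. By (2), the left side of (13) is then at least $w(1-w)(\ell^2+\delta)$, a contradiction. So $\sigma=z_i$, and Fact 4 applies.

For a two-sided sequence, give all points of $A$ unit weight, and use $m=\lambda$ and $A'=A$. The same proof applies, with $j\ne i$ in the last step. ∎

Lemmas 5 and 6 give the following.

**Theorem 3.** *Fix integers $2\le\rho\le d$ and $\lambda\in(0,1]$. For a sufficiently large fixed covering constant, $\epsilon$-summaries for weighted $\rho$-dimensional patterns in $\mathbb R^d$ need $\Omega(\epsilon^{-\kappa})$ bits, even if $B$ has $O(1)$ points.*

### 3.3 Extension III: Unit Weights and the Exact Doubling Dimension

The limiting exponent $\rho$ requires neither spread weights nor the constant $C_*$.

**Theorem 4.** *For every integer $\rho\ge1$ and every $\xi>0$, there is a dimension $d$ with the following property. For each fixed $\lambda\in(0,1]$, $\epsilon$-summaries in $\mathbb R^d$ need $\Omega(\epsilon^{-\rho+\xi})$ bits. This holds even if $A$ has unit weights, $B$ has $O(1)$ weighted points, and both have doubling dimension at most $\rho$.*

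*Proof.* Choose $q\ge1$ and $0<\tau<1/2$ with $\rho(1-2^{-q})/\log(1/\tau)\ge\rho-\xi$. Take the points $p(k,0)$ from Lemma 5, with $\rho+1$ in place of $\rho$ and ambient dimension $q\rho+1$. There are $N=2^{L\rho(1-2^{-q})}$ of them. By (11), each is separated from all the others by a linear function with margin $2^{-L}$.

Label each point $p$ by a word $\omega$ of length $L$ over an alphabet of size $2^\rho$. Its $t$-th letter lists the varying digits at position $t$ of the first $q\rho$ coordinates. The last coordinate is a Lipschitz function of the others, because $\delta|k_l^2-k_l'^2|\le2\delta n_l|k_l-k_l'|$. So points whose words first differ at $t$ are $O(2^{-t})$ apart.

We append coordinates that are reused cyclically, as in Assouad's embedding [2]. Pad the words on both sides with a fixed letter. For an integer $M$, take $M2^{\rho M}$ orthonormal vectors $\mathbf e(\cdot\,;\cdot)$, indexed by a residue modulo $M$ and a word of length $M$. Replace $p$ by
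$$\Big(\tau^M(2\tau)^Lp,\ \ \sum_{t\ge1}\tau^t\,\mathbf e(t\bmod M;\ \omega_{t-M+1}\cdots\omega_t)\Big).$$

Suppose two words first differ at $t$. In the difference of their sums, the terms before $t$ cancel. The next $M$ terms are orthogonal and have total norm $c_M\tau^t$, where $c_M^2=2\sum_{i=0}^{M-1}\tau^{2i}$. The later terms and the first component contribute $O(\tau^{M+t})$, with a constant independent of $M$ and $L$. For a large fixed $M$, the distance therefore lies in $[c'\tau^t,c''\tau^t]$ with $c''/c'\le1/(2\tau)$.

Every subset of the new points has doubling dimension at most $\rho$. Indeed, take a ball of radius $2r$ containing more than one point. Let $t$ be the first position at which one of its words differs from that of the center. Then $2r\ge c'\tau^t$. The $t$-th letter splits the ball into at most $2^\rho$ classes, each of diameter at most $c''\tau^{t+1}\le r$.

The separating linear functions now have margin $\tau^{M+L}$. After a constant rescaling, witnesses chosen as in Lemma 5 give a two-sided $\Omega(\tau^L)$-peeling sequence. Lemma 6 with $\epsilon=\Theta(\tau^L)$ gives the bound $\Omega(N)=\Omega(\epsilon^{-\rho+\xi})$.

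It remains to check the added points. Suppose that two sets have doubling dimension at most $\rho$, and that their distance is at least twice the larger diameter. A ball of radius $2r$ centered in one and meeting the other is covered by two balls of radius $r$. So their union also has doubling dimension at most $\rho$. The patterns of Lemma 6 are built by such unions: add the anchors in order, and then join the two copies or add the outliers in order. ∎

## 4 The Time Complexity

Suppose that $\rho$ and the covering constant are known. Then Lemma 4 supplies the stopping threshold in the proof of Theorem 1, and the peeling number need not be computed.

**Algorithm 1 (Compression by peeling).**

1. Compute the $k$-center compression of [9] with radius at most $\epsilon\cdot\mathrm{diam}(A)/4$.
2. While the number of points exceeds the threshold, construct $Z$, compute the vector $y$ of Lemma 2, replace each $\alpha_i$ by $(1+y_i)\alpha_i$, and discard the zero weights.

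For $n$ input points, Step 1 takes $O(n\epsilon^{-\rho})$ time and leaves $n_0=O(\epsilon^{-\rho})$ points. Step 2 has $O(\log(1/\epsilon))$ rounds. Each round solves at most $n_0$ linear feasibility problems (4) and calls the algorithm of Fact 3 once. The separation problem for $\mathcal K$ reduces to linear programs over $\mathcal L$, with $O(n_0)$ variables and $O(n_0^2)$ constraints.

Thus, treating numerical precision as in [18], Step 2 takes randomized time polynomial in $1/\epsilon$ and the bit length of the numbers. We make no claim about its practical speed.

## 5 Conclusion

For arbitrarily weighted patterns and integers $2\le\rho\le d$, the exponent $\rho$ of [9] can be lowered to $\kappa(\rho,d)$ and no further. The saving is nearly quadratic on smooth manifolds. For general $\rho$-dimensional sets, the saving in the exponent decays exponentially in $d/(\rho-1)$, so the original exponent is the best one independent of $d$.

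Our lower bounds do not cover patterns required to have equal total weights. We have also not determined the exact exponent for unit weights in a fixed dimension, or whether the logarithmic factors in Theorem 2 are necessary.
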